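# THE COST OF REMOVING THE PARAMETER FROM SUMT

Claude

*Autonomous unpublished manuscript*

Fiacco and McCormick asked whether their parameter-free function $Q$ is harder to minimize than the function $P$ of SUMT. When the work is counted in Newton steps with standard step-length rules, it can be exponentially harder. A fixed convex program in three variables has starting points, with objective error $\epsilon$, from which the first minimization of $Q$ needs at least a constant times $\epsilon^{-1/6}$ steps. The $P$ process with a suitable parameter needs $O(\log(1/\epsilon))$. Under backtracking, every initial parameter that lowers the objective is also slow: a fast one must raise the error to nearly $\epsilon^{3/4}$ or more. On a second fixed program, every sufficiently late minimization of $Q$ is slow when it is begun by an exact search along the negative gradient of the objective or the tangent to the trajectory.

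---

LET $f$ be convex and $g_1,\dots,g_m$ concave. Two sequential methods for the problem

$$(A):\quad \text{minimize } f(p)\quad\text{subject to}\quad g_i(p)\ge 0\qquad(i=1,\dots,m)$$

use the functions

$$P(p,r)=f(p)+r\sum_i \frac1{g_i(p)},\qquad Q(p,p^k)=\frac1{f(p^k)-f(p)}+\sum_i\frac1{g_i(p)}.$$

The $P$ process follows the minimizers $p(r)$ as $r$ decreases to zero. The $Q$ process of Fiacco and McCormick [1] takes $p^{k+1}$ to be the minimizer of $Q(\cdot,p^k)$ among interior points with $f(p)<f(p^k)$. They proved that $f(p^k)$ tends to the optimal value and that $p^{k+1}=p(r)$ for $r=[f(p^k)-f(p^{k+1})]^2$. Danskin [2] weakened the hypotheses of the convergence theorem.

Two possible advantages of $Q$ are proposed in [1]: it lowers the objective from the outset, and it needs no rule for reducing $r$. Each comes with an open question. Is the first minimization harder than with $P$? Are the later ones?

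We show that both can be much harder for Newton's method with a line search, the method used for SUMT in [3]. The examples are

$$(B):\quad\text{minimize } z\quad\text{subject to}\quad z-y^2\ge0,\quad y-x^2\ge0,$$

$$(C):\quad\text{minimize } y^4\quad\text{subject to}\quad y-x^2\ge0,\quad x\ge0.$$

Both satisfy all the hypotheses of [1], and both have the origin as their only solution.

The closest earlier results give upper bounds. Mifflin [4] bounded the number of steepest-ascent steps in the subproblems of a method of centers. Den Hertog, Roos, and Terlaky [5] bounded the number of Newton steps for inverse barriers in linear programming; their bounds are not polynomial. For logarithmic barriers, polynomial bounds hold for convex quadratic constraints [6], and in linear programming they are compatible with monotone objective values [7]. The exponential lower bounds of [8, 9] concern self-concordant barriers, and use growing dimension and very large coefficients. We know of no earlier separation of the Newton costs of $P$ and $Q$.

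Two ingredients are familiar. A small $r$ is known to make minimization expensive, as [1] itself remarks; see also Wright [10]. Nested parabolas are a standard source of degenerate examples [11].

The next section proves the lower bound for the first minimization of $Q$ on (B). The third section determines which initial values of $r$ make $P$ fast. The fourth treats the later minimizations, using (C). The last discusses the scope of the results.

## THE FIRST MINIMIZATION OF THE Q FUNCTION

NEWTON'S method for a function $\psi$ generates points $q_{j+1}=q_j+t_jd_j$ in the domain of $\psi$, where $d_j=-\nabla^2\psi(q_j)^{-1}\nabla\psi(q_j)$ and $t_j>0$. We assume that one of the following conditions holds throughout a run.

L1. The step does not pass the minimum of $\psi$ on the line.

L2. $\psi(q_{j+1})\le\psi(q_j)+\sigma t_j\nabla\psi(q_j)^Td_j$, for a fixed $\sigma>0$.

L3. $t_j\le1$.

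NOTE. Exact search satisfies L1. The Armijo, Goldstein, and Wolfe rules satisfy L2. By *backtracking* we mean taking the first of $t=1,\frac12,\frac14,\dots$ that stays in the domain and satisfies L2 with $\sigma=\frac14$.

In (B), write $s=z-y^2$ and $g=y-x^2$. For small $\xi>0$, let $p^0$ be the point with

$$x=\xi,\qquad g=\xi^3,\qquad s=\xi^4,$$

and put $\epsilon=f(p^0)=(2+O(\xi))\xi^4$. The minimizer $p(r)$ has

$$x=0,\qquad y=(r/2)^{1/3},\qquad z=\sqrt r+(r/2)^{2/3}.\tag{1}$$

In particular, $p^1$ has $y=O(\epsilon^{2/3})=o(\xi^2)$. Let $N$ be the first index for which $q_N$ has $y<\xi^2/2$. Thus $N$ counts only the steps needed to halve $y$, approximately.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $\sigma$ and on the constant $K$ below. We write $A\asymp B$ if $cB\le A\le CB$, and always take $\xi$ sufficiently small.

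Since $Q(p^0,p^0)$ is infinite, Newton's method must begin at a neighboring point.

THEOREM 1. *Fix $K$. Apply Newton's method to $Q(\cdot,p^0)$ for* (B), *from a point $q_0$ of its domain within distance $\xi^3/2$ of $p^0$. Suppose that either*

(a) L1 *or* L2 *holds and $Q(q_0,p^0)\le K/\epsilon$; or*

(b) L3 *holds and $s(q_0)\ge\epsilon/K$.*

*Then $N\ge c\,\epsilon^{-1/6}$. At every iterate before the $N$th, $Q$ exceeds its minimum by more than ten per cent.*

NOTE. Part (a), with $K=9$, covers the point found by an exact search from $p^0$ along $-\nabla f$. Part (b), with $K=3$, covers all points of the domain sufficiently near $p^0$. If $\xi=2^{-L}$, the starting point has $O(L)$ binary digits and $N\ge c\,2^{2L/3}$.

The proof shows that the iterates must advance along the parabola $g=0$ in very short chords. We state this as a lemma, since it will be used for $P$ and for (C) as well.

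Let $\psi$ be smooth, with positive definite Hessian, and suppose that $\psi-1/g$ is convex. Write $d_x,d_y$ for components of the Newton direction, and put

$$d_g=d_y-2xd_x,\qquad \gamma=g/\xi^2,\qquad \kappa=\frac{d_g}{\xi|d_x|},\qquad h=\frac{t|d_x|}{\xi}.$$

A step moves $x$ by $\xi h$ and changes $\gamma$ to

$$\gamma'=\gamma+\kappa h-h^2.\tag{2}$$

Given $\delta>0$, $\Gamma\ge\delta^{1/3}$, and $M\ge1$, let $T$ be the set where $\xi/2\le x\le2\xi$ and $\gamma\le\sqrt\Gamma$. Consider two conditions on the Newton direction.

H1. $d_x\ne0$, $d_g\le g/2$, and $\kappa\le M(\delta/\gamma+\gamma)$.

H2. If $\gamma\le\delta^{2/3}$, then $d_g\ge g/4$ and $\kappa\ge\delta/(M\gamma)$.

These conditions are required at $q_j$ only when $q_0,\dots,q_j$ all lie in $T$.

LEMMA 1. *Suppose that $|x_0-\xi|\le\xi/4$, that $\gamma_0\le\Gamma$, and that* H1 *holds. Under* L1 *or* L2 *suppose also that* H2 *holds, that $\gamma_0\ge\delta^{2/3}$, and that $\psi(q_0)-\inf\psi\le M/(\delta\xi^2)$. There are $C_0,C_1\ge1$, depending only on $M$ and $\sigma$, such that if $\Gamma\le1/(4C_0^2)$, then*

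$$q_n\in T\quad\text{and}\quad |x_n-x_0|\le\xi/8\qquad\text{for all } n\le\frac1{256\,C_0C_1\Gamma}.$$

*Under* L3 *one may take $C_0=1$ and $C_1=M^2$.*

*Proof.* Put $\tau=\delta^{2/3}\le\Gamma^2$. For a step to which the hypotheses apply, define

$$e=\gamma'-\gamma+\tfrac12h^2=\kappa h-\tfrac12h^2,\qquad \Delta=\delta\xi^2[\psi(q_j)-\psi(q_{j+1})].$$

Under L1 or L2 the numbers $\Delta$ are nonnegative, with sum at most $M$. Writing $\kappa_+=\max(\kappa,0)$, we have

$$e\le\tfrac12\kappa_+^2\le M^2(\delta^2/\gamma^2+\gamma^2).\tag{3}$$

Hence $e\le M^2(\tau+\gamma^2)$ whenever $\gamma\ge\tau$.

Under L3, if $\gamma<\tau$, then $e\le td_g/\xi^2\le\tau/2$.

Under L2, if $\gamma<\tau$, then H2 gives

$$-\nabla\psi^Td=d^T\nabla^2\psi\,d\ge2d_g^2/g^3\ge d_g/(2g^2).$$

Therefore $e\le td_g/\xi^2\le2\gamma^2\Delta/(\sigma\delta)\le2\delta^{1/3}\Delta/\sigma$.

Under L1 we claim that

$$e+M^2\Big(\frac{\delta^2}{\gamma'^2}-\frac{\delta^2}{\gamma^2}\Big)\le M^2\gamma^2+64M^6(\tau+\delta^{1/3}\Delta).\tag{4}$$

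Suppose first that $h<\kappa/2$. Then $\gamma'-\gamma\ge h^2$. If $\gamma'\le\tau$, the left side of (4) is at most $3\tau/2$. If $\gamma'>\tau$, then $\delta^2/\gamma'^2<\tau$, and (4) follows from (3).

Suppose next that $h\ge\kappa/2$. The step then contains a point at which $\gamma$ takes the value $\hat\gamma=\gamma+\kappa_+^2/4$. By H2, $\hat\gamma\ge\tau/(4M^2)$. Along the step, $\delta\xi^2\psi$ is nonincreasing and is the sum of $\delta/\gamma$ and a convex function. Compare its value at that point with its tangent at the end of the step. Since $\gamma$ is concave along the line, this gives

$$\Delta\ge\frac\delta{\hat\gamma}-\frac\delta{\gamma'}+\frac{\delta(\hat\gamma-\gamma')}{\gamma'^2}=\frac{\delta(\hat\gamma-\gamma')^2}{\hat\gamma\,\gamma'^2}.$$

If $\gamma'\le\hat\gamma/2$, we obtain $\delta^2/\gamma'^2\le16M^2\delta^{1/3}\Delta$. Otherwise $\delta^2/\gamma'^2\le64M^4\tau$. Together with (3), these prove (4).

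Now sum over the steps. In (4) the second term telescopes, and $\delta^2/\gamma_0^2\le\tau$. Under each rule, as long as $q_0,\dots,q_{n-1}\in T$,

$$\gamma_n+\tfrac12\sum_{j<n}h_j^2\le C_0\Gamma+C_1\sum_{j<n}(\Gamma^2+\gamma_j^2),$$

with constants as in the statement.

Assume inductively that $q_j\in T$ and $\gamma_j\le2C_0\Gamma$ for $j<n$. For the stated range of $n$, the right side is at most $2C_0\Gamma\le\sqrt\Gamma$. The Cauchy–Schwarz inequality then gives $\sum_{j<n}h_j\le(4nC_0\Gamma)^{1/2}\le\frac18$. This completes the induction. ∎

We next compute the Newton direction for (B). Both $Q$ and $P/r$ have the form $\varphi(z)+1/s+1/g$. Put $d_s=d_z-2yd_y$, and define $\mu,u,v$ by

$$\mu=\varphi'(z)+\varphi''(z)d_z,\qquad d_g=\tfrac12g(1-u),\qquad d_s=\tfrac12s(1-v).$$

The three Newton equations are

$$d_x=-xu,\qquad 2(yv+d_y)/s^2=u/g^2,\qquad v=\mu s^2.$$

With $D=s^2+g^2(g+4x^2)$, they yield

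$$u=\frac{g^2(2yv+g)}D,\qquad d_y=a-bv,\qquad a=\frac{gs^2}{2D},\qquad b=\frac{yg^2(g+4x^2)}D.\tag{5}$$

Here $0<a<g/2$ and $0<b<y$. For $P/r$ we have $\mu=1/r$. For $Q$, put $\alpha=\epsilon-z$. Then $\mu\alpha^3=\alpha+2d_z$, so

$$\mu=\frac{\alpha+s+4ya}{\alpha^3+s^3+4ybs^2}.\tag{6}$$

In both cases $\mu,v,u$ are positive.

Write $\delta'=1/(\mu\xi^6)$. In $T$, with $\Gamma\le1$, both $y$ and $g+4x^2$ are of order $\xi^2$. Consequently

$$\frac1u\asymp\frac{v\delta'+\gamma^2}{\gamma^2(v+\gamma)},\qquad \kappa=\frac{\xi\gamma(1-u)}{2xu}\le C\Big(\frac{\delta'}\gamma+\frac\gamma v\Big).\tag{7}$$

Thus H1 holds, for a constant $M$, if $v\ge c$ and $\delta'\le C\delta$. If also $\delta'\ge c\delta$, then $u\le C\gamma^2/\delta$, and H2 holds when $\delta$ is small.

Under L3 we need one more estimate. For a step from $T$, feasibility and (2) give $h^2\le3\gamma/2$, so $|td_y|\le C\Gamma^{1/4}\xi^2$. Also $|d_y|\le C(v+\gamma)\xi^2$ by (5). Since $s'=s+td_s-t^2d_y^2$,

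$$s'\ge s+t\big[\tfrac12s(1-v)-C\Gamma^{1/4}(v+\gamma)\xi^4\big].\tag{8}$$

*Proof of Theorem 1.* Take $\delta=\xi^2$ and $\Gamma=\xi^{2/3}$. We have $\gamma_0\asymp\xi$, so the conditions of Lemma 1 on $q_0$ hold.

It suffices to show that $s\ge c\epsilon$ while the iterates remain in $T$. Indeed, $\alpha+s+y^2=\epsilon$, so (6) then gives $\mu\asymp\epsilon^{-2}$. Hence $v\asymp1$ and $\delta'\asymp\delta$. Lemma 1 then keeps $x\ge3\xi/4$, and therefore $y\ge\xi^2/2$, for $c\xi^{-2/3}$ steps.

(a) Here $Q$ does not increase, so $s\ge1/Q\ge\epsilon/K$.

(b) In $T$ the coordinate $x$ decreases and $g=o(\xi^2)$. Therefore

$$w:=\alpha+s=\epsilon-y^2\ge s(q_0)-o(\epsilon)\ge\epsilon/(2K).$$

By (6),

$$v\le\frac{(1+o(1))\,s^2}{\alpha^2-\alpha s+s^2}.$$

Thus $v\le\frac32$ always, and $v\le\frac12$ if $s<w/4$. Assume inductively that $s\ge\epsilon/(16K)$. If $s<w/4$, then (8) gives $s'\ge s$. Otherwise it gives $s'\ge3w/16-o(\epsilon)\ge\epsilon/(16K)$.

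Finally, before the $N$th iterate we have $y^2\ge\xi^4/4\ge\epsilon/9$, and so $Q\ge4/(\epsilon-y^2)\ge4.5/\epsilon$. The point with $x=0$, $y=\epsilon^{2/3}$, and $\alpha=s$ shows that $\min Q\le(4+o(1))/\epsilon$. ∎

## COMPARISON WITH THE P FUNCTION

WE NOW apply Newton's method to $P(\cdot,r)$ for (B), starting at $q_0=p^0$. For $r\le\xi^6/32$ the minimizer has $y\le\xi^2/4$, so $N$ again measures a necessary part of the work. The two theorems of this section locate the change from slow to fast at $r\asymp\xi^6\asymp\epsilon^{3/2}$.

THEOREM 2. *Suppose that* L3 *holds and that no step increases $P$, as with backtracking. Then*

(a) *if $\xi^8\le r\le\xi^6/32$, then $N\ge c\,(\epsilon^{3/2}/r)^{1/3}$;*

(b) *if $0<r\le\xi^8$, then $N\ge c\,\epsilon^{-1/54}$.*

NOTE. By (1), $f(p(r))<f(p^0)$ requires $r<\epsilon^2$. The theorem therefore covers every $r$ whose minimizer improves on the starting point.

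*Proof.* Here $v=s^2/r$ and $\delta'=r/\xi^6$.

(a) Take $\delta=\delta'$ and $\Gamma=\delta^{1/3}$. We may assume that $\delta$ is below a suitable absolute constant, since otherwise $N\ge1$ suffices.

Initially $v\le1$, and this persists because $s'\le s(3-v)/2\le\sqrt r$. By (8), in $T$,

$$s'/s\ge\max\{1+t/8,\ 1+t/2-t(v+\gamma)\}\quad\text{if } v<\tfrac12\text{ and } s\ge\xi^4/2.\tag{9}$$

Let $J$ be the first index with $v_J\ge\frac12$. We claim that for $n\le\min(J,\delta^{-1/3})$,

$$\gamma_n\le A\sqrt{\delta v_n},\qquad |x_n-\xi|\le\xi/8,\qquad\text{where } A=\exp(16).$$

These inequalities imply $q_n\in T$. They hold initially, since $\gamma_0=\sqrt{\delta v_0}$.

Suppose that they hold before index $n$. By (9), $s$ increases and $\sum_{j<n}t_j\sqrt{v_j}\le8$. Hence $\sum_{j<n}t_j(v_j+\gamma_j)\le16$. Since $g'/g\le1+t/2$, (9) also shows that a step multiplies $g/s$ by at most $1+t(v+\gamma)$. This proves the first inequality at index $n$. By (2),

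$$\sum_{j<n}h_j^2\le\gamma_0+\tfrac12\sum_{j<n}t_j\gamma_j\le5A\sqrt\delta.$$

Thus $\sum_{j<n}h_j\le(5A\delta^{1/6})^{1/2}\le\frac18$, which proves the second.

If $J>\delta^{-1/3}$ we are done. Otherwise, from $q_J$ onward we have $v\ge\frac14$ while the iterates remain in $T$. For if $\frac14\le v<\frac12$, then $s$ increases by (9). If $v\ge\frac12$, then (8) gives $s'\ge\sqrt{r/2}-C\Gamma^{1/4}\sqrt r\ge\sqrt r/2$. Lemma 1, applied from $q_J$, keeps $x\ge3\xi/4$ for $c\delta^{-1/3}$ further steps.

(b) Put $\rho=r/\xi^8\le1$, $\delta=\xi^2$, and $\Gamma=\xi^{2/3}$. We prove two bounds.

First, $P\le P(p^0,r)\le C\xi^4$ implies $s\ge cr/\xi^4$, and so $v\ge c\rho$. By (7), H1 holds with $M=C/\rho$. Lemma 1 gives

$$N\ge c\rho^2\xi^{-2/3}.\tag{10}$$

Second, let $J$ be the first index with $v_J<1$. Before $J$, H1 holds with an absolute constant $M$. Hence $y_n\ge3\xi^2/4$ for $n\le\min(J,c\xi^{-2/3})$. We have $s_J<\sqrt r$, and $td_s\le\sqrt r/2$ at every step. Summing $s'=s+td_s-(y'-y)^2$ gives, for $n>J$,

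$$\sum_{j=J}^{n-1}(y_{j+1}-y_j)^2\le2(n-J)\sqrt r.$$

Thus $|y_n-y_J|\le\sqrt2\,n\rho^{1/4}\xi^2$, and

$$N\ge c\min(\xi^{-2/3},\rho^{-1/4}).\tag{11}$$

Use (10) if $\rho\ge\xi^{8/27}$ and (11) otherwise. In both cases $N\ge c\xi^{-2/27}\ge c\epsilon^{-1/54}$. ∎

For the upper bound, put $\eta=r^{1/6}$ and use the scaled coordinates

$$X=x/\eta,\qquad Y=y/\eta^2,\qquad Z=z/\eta^3.$$

With $G=Y-X^2$ and $S=Z-\eta Y^2$,

$$\Phi:=P/\sqrt r=S+1/S+\eta(Y^2+1/G).\tag{12}$$

Newton's method is unaffected by this scaling.

THEOREM 3. *Use either*

(a) *backtracking and any $r\in[10^6\xi^6,1]$; or*

(b) *exact search and $r=\xi^6$.*

*Newton's method from $p^0$ comes within any fixed scaled distance of $p(r)$ in $O(\log(1/\epsilon))$ steps in case* (a), *and in $O(1)$ steps in case* (b). *Once that distance is small enough, $r$ can be reduced repeatedly by an absolute constant factor, with one Newton step per reduction. For $0<\epsilon'\le\epsilon$, a point with $f\le\epsilon'$ is thereby reached in $O(\log(1/\epsilon'))$ steps in all.*

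*Proof.* We first show that the iterates enter the set $\Omega=\{\Phi\le2+C\eta\}$ for an absolute constant $C$. In scaled form, (5) reads

$$u=\frac{G^3}D+\frac{2YS^2G^2}D=:u_0+u_1,\qquad d_Y=\frac{S^2G}{2D}\big[1-2YG(G+4X^2)\big],$$

where now $D=S^2+G^2(G+4X^2)$. A step gives

$$X'=X(1-tu),\quad G'=G+\tfrac t2G(1-u)-t^2u^2X^2,\quad S'=S+\tfrac t2S(1-S^2)-\eta t^2d_Y^2.$$

Initially $X_0=\xi/\eta$, $G_0=\xi X_0^2$, and $S_0=\xi X_0^3$.

(a) The starting point satisfies

$$|X|\le\tfrac1{10},\qquad Y\le1,\qquad S\le1.\tag{13}$$

Consider a unit step from any interior point satisfying (13). We have $u_0\le1$ and $u_1\le2G^2$. Also $u_1\le1$, since $D\ge S^2+YG^2$. Hence $|X'|\le|X|$.

Next, $d_Y\le\max(0,G/2-G^4)$ and $3G/2-G^4<0.82$, so $Y'\le1$. Clearly $S'\le1$. Thus (13) is preserved.

The formulas also give $u_0X^2/G\le\frac14$ and $u_0^2X^2/G\le\frac1{16}$. Consequently $uX^2/G\le\frac12$ and $u^2X^2/G\le\frac18+\frac1{25}$. We obtain

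$$G'/G\ge\max(\tfrac13,\ \tfrac32-u),\qquad |d_Y|\le\max\Big(\frac{S^2G}{2(S^2+G^3)},\,YS^2\Big)\le S^{2/3}.\tag{14}$$

Fix a small absolute constant $\omega>0$. Call a point *distant* if $S\le\omega$ or $\eta\le\omega(1-S)^2$. We analyze unit steps from distant points, and then check that backtracking accepts them.

At a distant point, (14) gives $\eta d_Y^2\le d_S/2$, where $d_S=S(1-S^2)/2$. Hence

$$S+d_S/2\le S'\le S+d_S.\tag{15}$$

Each step therefore multiplies $S/(1-S)$ by at least $\frac54$. Since $S_0\ge\xi^4$ and $\eta\ge\xi$, the iterates cease to be distant after $O(\log(1/\xi))$ steps.

Up to and including that time,

$$S/G\le C(X_0+S^{1/6}),\tag{16}$$

with $C$ independent of $\omega$. This is immediate when $G>S^{5/6}/4$. Otherwise $u\le G^3/S^2+2G^2\le\sqrt S/7$. By (14), the step then multiplies $G/S$ by at least $1-\sqrt S/10$, and by at least $1$ if $S\ge\frac12$. Since $S$ grows geometrically below $\frac12$, the ratio $G/S$ loses only a bounded factor during any run of such steps. A run begins either at the starting point, where $G/S=1/X_0$, or just after a point with $G>S^{5/6}/4$, in which case (14) gives $G/S\ge S^{-1/6}/18$. As $S$ increases, (16) follows.

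Now put $\Lambda=(1-S^2)^2/(2S)$. The term $S+1/S$ of (12) has initial derivative $-\Lambda$ along the step. Its second derivative with respect to $S$ decreases, so by (15) it falls by at least $3\Lambda/8$. The initial derivative and the total change of the other term are both $O(\eta/G)$. By (16), at a distant point,

$$\frac{\eta}{G\Lambda}\le\frac{C\eta(X_0+S^{1/6})}{(1-S)^2}\le C(\xi+\omega^{1/6}).$$

For small $\omega$ and $\xi$, the unit step therefore satisfies L2 with $\sigma=\frac14$.

At the first point that is not distant, $S>\omega$, $(1-S)^2<\eta/\omega$, $Y\le1$, and $G\ge c\omega$. This point lies in $\Omega$ for a suitable $C$.

(b) Here $\eta=\xi$, $X_0=1$, $G_0=S_0=\xi$, and $u=\xi/5+O(\xi^2)$. The step $t=2/\xi$ gives

$$(X',Y',G',S')=(\tfrac35,\tfrac65,\tfrac{21}{25},1)+O(\xi),$$

where $\Phi\le2+3\eta$. Exact search does at least as well, so $q_1\in\Omega$.

On the convex set $\Omega$, the quantities $S,1/S,Y,1/G$ are bounded. The Hessian form of $\Phi$ is

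$$\frac{2(d_Z-2\eta Yd_Y)^2}{S^3}+2\eta\Big[\frac{d_Y^2}{S^2}+\frac{(d_Y-2Xd_X)^2}{G^3}+\frac{d_X^2}{G^2}\Big]\asymp d_Z^2+\eta(d_X^2+d_Y^2).$$

The Hessians at any two points of $\Omega$ are thus comparable within a constant factor. It follows that all step lengths below some constant stay in $\Omega$ and satisfy L2 with $\sigma=\frac14$, and that $-\nabla\Phi^Td\ge c(\Phi-\min\Phi)$. Either search therefore reduces $\Phi-\min\Phi$ by a fixed factor at each step. This difference is at most $C\eta$ on entry, and is at least $c\eta$ times the squared scaled distance to $p(r)$. The first assertion follows.

For the remaining assertions, write

$$\Phi=Z+\frac1Z+\eta\Big[\frac{Y^2}{Z(Z-\eta Y^2)}+\frac1{Y-X^2}\Big].$$

By (1), Lemma 2 below applies with $U=Z$ and $V=(X,Y)$. Choose a small $\ell$ such that one step takes any point within $\ell$ of the minimizer to within $\ell/2$ of it. Multiplying $r$ by a constant sufficiently near $1$ changes the scaled coordinates and the scaled minimizer by less than $\ell/2$ in total. Thus one step per reduction maintains the distance $\ell/2$. At these points $f=O(\sqrt r)$. ∎

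LEMMA 2. *Let $\Phi=\Phi_1(U)+\eta\Phi_2(U,V,\eta)$, with $U$ scalar. For $0<\eta\le1$, suppose that $\Phi$ is convex, with positive definite Hessian and minimizer $W(\eta)$. Suppose that $W$ extends continuously to $\eta=0$ and that $\Phi_1,\Phi_2$ are smooth near the curve $(W(\eta),\eta)$, $0\le\eta\le1$. Suppose finally that $\Phi_1''$ and $\nabla_V^2\Phi_2$ are positive definite at $(W(0),0)$.*

*Then a Newton step with backtracking or exact search, from a sufficiently small distance $\ell$ of $W(\eta)$, ends within $O(\ell^2)$ of it, uniformly in $\eta$.*

*Proof.* The direction is also the Newton direction for the system $\partial_U\Phi=0$, $\nabla_V\Phi_2=0$. This system is smooth for $0\le\eta\le1$. Its Jacobian is nonsingular along the curve; at $\eta=0$ it is block triangular with nonsingular diagonal blocks. By compactness, the direction has length $O(\ell)$ and the unit step has error $O(\ell^2)$.

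Near the curve, the Hessian form of $\Phi$ is comparable to $d_U^2+\eta|d_V|^2$. Over a distance $O(\ell)$ it changes by at most $O(\ell)$ times that form. Hence the second derivative along the Newton direction is constant within a factor $1+O(\ell)$ for $0\le t\le2$. Backtracking accepts $t=1$, and exact search gives $t=1+O(\ell)$. ∎

## THE LATER MINIMIZATIONS

PROBLEM (C) shows that the difficulty can recur indefinitely, whatever interior point is taken as $p^0$.

For $k\ge1$, the equation $\partial Q/\partial x=0$ places $p^k$ on the trajectory $g^2=2x^3$. Write $p^k=(\zeta,\bar y)$ and $\epsilon_k=f(p^k)$. By the convergence theorem of [1], $\epsilon_k\to0$. Thus $\zeta\to0$, and

$$\bar y=\sqrt2\,\zeta^{3/2}+\zeta^2,\qquad \epsilon_k\asymp\zeta^6.$$

We begin the next minimization by an exact search from $p^k$ in a direction

$$-(\theta\zeta/\bar y,\ 1),\qquad 0\le\theta\le\tfrac34.\tag{17}$$

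The choice $\theta=0$ gives the direction of $-\nabla f$. The tangent to the trajectory corresponds to $\theta=\frac23+o(1)$.

THEOREM 4. *Consider* (C), *with any interior starting point.*

(a) *For all sufficiently large $k$, let $q_0$ minimize $Q(\cdot,p^k)$ along a ray* (17), *and continue by Newton's method under* L1, L2, *or* L3. *The first $c\,\epsilon_k^{-1/9}$ iterates have $f\ge c\,\epsilon_k^{4/3}$, although $f(p^{k+1})\le C\epsilon_k^{8/5}$.*

(b) *The $P$ process, with initial value $r=1$, a suitable constant reduction factor, and backtracking or exact search, reaches $f\le\epsilon$ in $O(\log(1/\epsilon))$ Newton steps as $\epsilon\to0$. After the first minimization, one step per reduction suffices.*

*Proof.* (a) Parametrize the ray by $y$. On its feasible part,

$$\zeta/4\le x\le\zeta,\qquad \frac{dx}{dy}=O(\zeta^{-1/2}),\qquad \frac{dg}{dy}=1+o(1).$$

With $\alpha=\epsilon_k-y^4$, the derivative of $Q$ along the ray is

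$$\frac{4y^3}{\alpha^2}-\frac{1+o(1)}{g^2}-O(\zeta^{-5/2}).$$

This is positive at $y=2\zeta^2$. Hence $q_0$ has $y\asymp\zeta^2$ and $\alpha\asymp\zeta^6$. Setting the derivative to zero gives $g\asymp\zeta^3$.

Let $\xi$ be the $x$ coordinate of $q_0$, so that $\xi\asymp\zeta$. Take $\delta=\xi^2$ and $\Gamma=\xi^{2/3}$. Then $\gamma_0\asymp\xi$, and

$$Q(q_0,p^k)-\min Q\le\frac{y^4}{\epsilon_k\alpha}+\frac1g+\frac1x=O(\xi^{-4}).$$

The conditions of Lemma 1 on $q_0$ therefore hold.

To check H1 and H2, write $Q=F(y)+1/g+1/x$. In $T$ we have $F'\asymp\xi^{-6}$ and $F''\asymp\xi^{-8}$. Put

$$d_g=\tfrac12g(1-u),\qquad d_x=-x\tilde u,\qquad \beta=g^2/x^3,\qquad E=1/g^2+F''g/2.$$

The Newton equations are $u=(1+\beta)\tilde u+\beta/2$ and $F'+F''d_y=u/g^2$. Since $d_y=d_g-2x^2\tilde u$, they give

$$\tilde u\,\big[(1+\beta)E+2x^2F''\big]=F'+F''g/2-\beta E/2.$$

In $T$, $\beta=o(1)$ and the right side is of order $\xi^{-6}$. Hence

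$$1/\tilde u\asymp\delta/\gamma^2+1.$$

In particular $u>0$, and $u\le\frac12$ when $\gamma\le\delta^{2/3}$. As $\kappa=\xi\gamma(1-u)/(2x\tilde u)$, both H1 and H2 follow.

By Lemma 1, $x\ge7\xi/8$ for $c\xi^{-2/3}\asymp\epsilon_k^{-1/9}$ steps. During these steps $f\ge x^8\ge c\epsilon_k^{4/3}$.

At $p^{k+1}$, on the other hand, $4y^3g^2=\alpha^2\le\epsilon_k^2$ and $g\asymp y$. Thus $y^5\le C\epsilon_k^2$, and $f(p^{k+1})\le C\epsilon_k^{8/5}$.

(b) Put $x=r^{2/15}X$, $y=r^{1/5}Y$, and $\eta=r^{1/15}$. Then

$$\frac P{r^{4/5}}=Y^4+\frac1Y+\eta\Big[\frac{X^2}{Y(Y-\eta X^2)}+\frac1X\Big].$$

The minimizer is the unique positive solution of $Y=\sqrt2X^{3/2}+\eta X^2$ and $8X^3Y^3=1$. It depends continuously on $\eta\in[0,1]$. Lemma 2 applies with $U=Y$ and $V=X$. The first minimization reaches a fixed neighborhood of $p(1)$ in a number of steps independent of $\epsilon$. Thereafter we argue as at the end of Theorem 3, using $f=O(r^{4/5})$. ∎

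## LIMITS ON THE ADVANTAGES OF THE Q FUNCTION

THE outer iterations of the $Q$ process behave well on both examples. On (B), equation (1) shows that the ratio of successive errors tends to $\frac12$. On (C), convergence is superlinear. Nevertheless, the convergence theorem of [1] cannot be supplemented by a bound polynomial in $\log(1/\epsilon)$ on the Newton steps in its minimizations, for the implementations considered here. This remains so even if the constants may depend on the problem.

On (B), the guarantee of an immediate decrease selects an expensive subproblem. By Theorem 2, an initial minimization of $P$ by backtracking in polylogarithmically many steps requires $r\ge\epsilon^{3/2}$, up to logarithmic factors. By (1), its minimizer then has objective error at least $\epsilon^{3/4}$, up to such factors. Theorem 3 shows that these two exponents are sharp, and that the untuned choice $r=1$ is fast.

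The reciprocal form of $Q$ matters. For (B), the logarithmic analogue $-\log\alpha-\log s-\log g$ is self-concordant. At the point directly below $p^0$ where $\alpha=s$, it exceeds its minimum by $O(\log(1/\epsilon))$. The damped Newton method minimizes a self-concordant function to fixed accuracy in a number of steps at most linear in this excess [6], so the analogue is fast from that point.

The lower bounds concern the Newton direction, with the step rules and starting points stated in the theorems. They do not cover primal-dual directions or processes that abandon an unfinished minimization. Both examples lack strict complementarity, and we do not claim that the exponents $1/6$, $1/54$, and $1/9$ are best possible.

## REFERENCES

1. A. V. Fiacco and G. P. McCormick, "The Sequential Unconstrained Minimization Technique (SUMT) without Parameters," *Opns. Res.* **15**, 820–827 (1967).
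2. J. M. Danskin, "Note on 'The Sequential Maximization Technique,'" *Opns. Res.* **15** (1967), immediately following reference 1.
3. A. V. Fiacco and G. P. McCormick, "Computational Algorithm for the Sequential Unconstrained Minimization Technique for Nonlinear Programming," *Management Sci.* **10**, 601–617 (1964).
4. R. Mifflin, "Subproblem and Overall Convergence for a Method-of-Centers Algorithm," *Opns. Res.* **23**, 796–809 (1975).
5. D. den Hertog, C. Roos, and T. Terlaky, "Inverse Barrier Methods for Linear Programming," *RAIRO Operations Research* **28**, 135–163 (1994).
6. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
7. S. Mizuno, M. J. Todd, and L. Tunçel, "Monotonicity of Primal and Dual Objective Values in Primal-Dual Interior-Point Algorithms," *SIAM J. Optim.* **4**, 613–625 (1994).
8. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," arXiv:1708.01544 (2017).
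9. X. Allamigeon, S. Gaubert, and N. Vandame, "No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial," arXiv:2201.02186 (2022).
10. M. H. Wright, "Why a Pure Primal Newton Barrier Step May Be Infeasible," *SIAM J. Optim.* **5**, 1–12 (1995).
11. J. F. Sturm, "Error Bounds for Linear Matrix Inequalities," *SIAM J. Optim.* **10**, 1228–1248 (2000).
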